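\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ord}{\operatorname{ord}}

\title{One Invalid Binary Instrument Identifies Normal Measurement Error in Nonlinear Triangular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear model with an endogenous, mis-measured treatment and an invalid instrument, second moments only bound the extent of measurement error, and the researcher must supply the rest from her beliefs. We show that nonlinearity can take the place of these beliefs. We study a nonparametric triangular model with an additive outcome error, a monotone first stage, and one randomized binary instrument that may enter the structural function in any way. The continuous treatment is measured once, with independent normal error of unknown variance. Provided that the outcome's characteristic function has unbounded support, a distributional version of the reverse regression bound holds with equality, unless the structure can be rewritten as linear in the treatment within each instrument arm. The error variance is therefore identified in closed form among nonlinear structures, and among all structures under a condition on observables. If the direct effect is additive, the structural function is continuous, and the first stage satisfies a crossing condition, then the causal effects, the direct effect, and the degree of endogeneity are identified in the same sense.
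\end{abstract}

\begin{flushright}
\small\emph{``A wise man, therefore, proportions his belief to the evidence.''}\\
David Hume, \emph{An Enquiry Concerning Human Understanding}
\end{flushright}

\section{Introduction}

An instrumental variable is asked to do two jobs: remove selection bias and undo measurement error. When the instrument is itself suspect, it seems unable to do either. DiTraglia and Garc\'ia-Jimeno (2021), henceforth DG, make this precise for a linear model with covariance restrictions. They show that measurement error, treatment endogeneity, and instrument invalidity are confined to a two-dimensional surface. The data give only a lower bound for the reliability of the measured treatment, and every value of the causal effect remains possible until the researcher states beliefs.

We ask how many of these beliefs are needed when the instrument is randomized and the response is not assumed to be linear. Consider the system
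\begin{align}
y&=g_z(T^*)+u, \label{eq:y}\\
T^*&=q_z(v), \label{eq:first}\\
T&=T^*+\sigma w, \label{eq:T}
\end{align}
in which only the outcome $y$, the measured treatment $T$, and a binary instrument $z$ are observed. The instrument is independent of $(u,v)$, and $q_0,q_1$ are unknown increasing functions. All three of DG's problems are present. The dependence between $u$ and $v$ is unrestricted. The functions $g_0$ and $g_1$ are unknown and unrelated, so there is no exclusion restriction. The independent error $w$ has a known shape, normal in the leading case, but its scale $\sigma$ is unknown. Our independence assumptions are stronger than DG's, and our functional form assumptions on the outcome equation are much weaker.

Call a structure \emph{linear} if it can be rewritten with $g_0$ and $g_1$ both affine. Suppose that $w$ is standard normal and that the characteristic function of $y$ has unbounded support. Our main result is that every nonlinear structure satisfies
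\begin{equation}\label{eq:formula}
\sigma^2=\inf_{j\in\{0,1\},\ t\in\R,\ s\neq0}\ \frac{-2\log\big|\E[e^{i(ty+sT)}\mid z=j]\big|}{s^2}.
\end{equation}
Frequencies near zero in \eqref{eq:formula} give the reverse regression bound, on which DG's lower bound for reliability rests. Once all frequencies are used, the bound is attained. The result needs no moments, no smoothness or monotonicity of $g_z$, and no completeness condition.

Consequently $\sigma$ and the joint distribution of $(y,T^*,z)$ are identified among nonlinear structures. The only possible competitors are linear, and we give a condition on observables that excludes them. An example shows that they cannot be excluded for free. Suppose further that $g_z(x)=g(x)+\delta z$ with $g$ continuous, and that $q_0$ and $q_1$ are continuous, share a range, and meet at a finite, nonzero number of points. Then $g$, up to a constant, is identified in the same sense, as are $\delta$ and the degree of endogeneity. No belief about the size of any of the three problems is required. If the instrument merely translates the treatment, the measurement error is still identified among nonlinear structures, but a belief about $\delta$ remains indispensable.

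The model says that, at equal ranks of the true treatment, the outcome distributions in the two arms differ only by a shift. A researcher who understates $\sigma$ works with a blurred treatment. We prove that blurred distributions can have this property only if the shift is linear. The difficulty is that the map matching ranks across arms is unknown, and need not extend to the complex plane even though the blurred densities do. We overcome this by factoring both arms through a common Riemann surface and showing that this surface is the plane.

This paper contributes to the literature on nonlinear errors in variables. Schennach (2007) and Hu and Schennach (2008) obtain identification for an exogenous regressor from an excluded instrument, under large support and completeness conditions respectively. Evdokimov and Zeleneev (2024) allow the excluded instrument to be discrete and identify the regression approximately when the errors are small. Schennach and Hu (2013), extending Reiers{\o}l (1950), show that nonlinearity can replace the instrument altogether when $u$ is independent of $T^*$. The idea that nonlinearity reveals measurement error is theirs. Closest to our setting are Ben-Moshe, D'Haultf{\oe}uille, and Lewbel (2017), who allow an additive direct effect, but require an exogenous $T^*$ and, for their nonparametric result, an additive first stage with large support. These papers leave the shape of the error distribution unknown, and in that respect they are more general than ours.

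With an endogenous treatment, nonparametric results have used a fully known error distribution (Adusumilli and Otsu, 2018) or a second measurement (Song, Schennach, and White, 2015; Zhu et al., 2022). Without either, Evdokimov, Kalnina, and Zeleneev (2024) obtain bounds in Probit and Tobit models with a valid instrument. We know of no earlier nonparametric point identification result that allows all three problems at once.

Our results also draw on two other lines of work. In deconvolution, the noise level is identified if one \emph{assumes} that the signal cannot itself contain such noise (Butucea and Matias, 2005; Schwarz and Van Bellegem, 2010). We derive a property of this kind from the causal model, and it holds even when $T^*$ is normal in both arms. For a correctly measured treatment, identification from crossing first stages is due to Torgovitsky (2015) and D'Haultf{\oe}uille and F\'evrier (2015). D'Haultf{\oe}uille, Hoderlein, and Sasaki (2024) use crossings to relax exclusion. Once the measurement error has been removed, Section \ref{sec:additive} follows their arguments.

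Section \ref{sec:set} states the main theorem, and Section \ref{sec:additive} applies it to causal effects. Section \ref{sec:inference} gives an estimator, Section \ref{sec:examples} presents examples, and Section \ref{sec:conclusion} concludes. Proofs appear in the appendix.

\section{The Identified Set}\label{sec:set}

We first derive a bound on $\sigma$ that holds for every structure, and then show that nonlinear structures attain it. Covariates can be handled by conditioning. If a discrete instrument has more than two values, the results apply to any two of them.

\subsection{Model and Assumptions}

\begin{assump}[Model]\label{a:model}
We observe $(y,T,z)$ generated by \eqref{eq:y}--\eqref{eq:T}, where
\begin{enumerate}
\item[(i)] $z\in\{0,1\}$ is nondegenerate and independent of $(u,v)$, and $v$ is uniform on $(0,1)$;
\item[(ii)] $q_0,q_1$ are strictly increasing and $g_0,g_1$ are Borel measurable;
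\item[(iii)] $w$ is independent of $(u,v,z)$, and $\sigma\geq0$.
\end{enumerate}
\end{assump}

Parts (i) and (ii) are the control function conditions of Imbens and Newey (2009), with an additive outcome error and without exclusion. The uniform distribution of $v$ is a normalization for a continuous treatment.

\begin{assump}[Measurement Error]\label{a:error}
The distribution of $w$ is known, with mean zero and variance one. Its characteristic function $\chi$ has no real zeros, and $-s^{-2}\log|\chi(s)|$ has a finite, positive limit as $|s|\to\infty$.
\end{assump}

Besides the normal, this allows finite scale mixtures of normals, and sums of a normal and an independent Laplace or centered gamma variable. The error may therefore be skewed or have exponential tails. A pure Laplace error is not covered.

\begin{assump}[Outcome]\label{a:outcome}
The set of $t$ for which $\E[e^{ity}]\neq0$ is unbounded.
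\end{assump}

This condition involves only observables. It holds, for example, whenever $\E[e^{a|y|}]<\infty$ for some $a>0$.

A \emph{structure} consists of $(g_0,g_1,q_0,q_1,\sigma)$ and a distribution for $(u,v)$ that satisfy these assumptions. Two structures are \emph{equivalent} if they generate the same distribution of $(y,T)$ given $z$. The total effect of the instrument on an individual of rank $v$ is
\[
\Delta(v)\equiv g_1\big(q_1(v)\big)-g_0\big(q_0(v)\big).
\]

\begin{defn}\label{d:linear}
A structure is \emph{linear} if $\Delta=\delta+\beta_1q_1-\beta_0q_0$ almost everywhere for some constants $(\delta,\beta_0,\beta_1)$. Otherwise it is \emph{nonlinear}.
\end{defn}

We define linearity through $\Delta$ because any function of $v$ can be moved between $g_z$ and $u$. The next lemma confirms that the definition has its intended meaning.

\begin{lem}\label{l:linear}
Under Assumption \ref{a:model}, the distribution of $(y,T^*,z)$ determines $q_0$, $q_1$, and $\Delta$ almost everywhere. The structure is linear if and only if
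\begin{equation}\label{eq:linear}
y=\delta z+\beta_zT^*+u'
\end{equation}
for some constants $(\delta,\beta_0,\beta_1)$ and some $u'$ such that $(u',v)$ is independent of $z$.
\end{lem}

\subsection{A Bound on Measurement Error}

Let $\varphi_j(t,s)\equiv\E[e^{i(ty+sT)}\mid z=j]$, and define $\varphi_j^*$ in the same way with $T^*$ in place of $T$. By independence,
\begin{equation}\label{eq:factor}
\varphi_j(t,s)=\varphi_j^*(t,s)\,\chi(\sigma s).
\end{equation}
Because $|\varphi_j^*|\leq1$, this suggests the observable quantity
\[
\bar\sigma\equiv\sup\big\{\varsigma\geq0:\ |\varphi_j(t,s)|\leq|\chi(\varsigma s)|\text{ for all }j,t,s\big\}.
\]
When $w$ is normal, $\bar\sigma^2$ is the right-hand side of \eqref{eq:formula}.

\begin{lem}\label{l:bound}
Under Assumptions \ref{a:model} and \ref{a:error}, $\sigma\leq\bar\sigma$. If $y$ and $T$ have finite variances, then $\bar\sigma^2\leq(1-L)\Var(T)$, where $L$ is the $R^2$ from the regression of $T$ on $(1,y,z)$.
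\end{lem}

In terms of the reliability $\kappa\equiv\Var(T^*)/\Var(T)$, the lemma reads
\[
\kappa\ \geq\ 1-\bar\sigma^2/\Var(T)\ \geq\ L.
\]
The constant $L$ is exactly DG's lower bound for $\kappa$ when there are no covariates.

\subsection{Point Identification}

If $\sigma<\bar\sigma$, the true treatment looks as though it still contained noise. The following proposition, the heart of the paper, shows that this forces linearity.

\begin{pro}\label{p:rigid}
Under Assumptions \ref{a:model} and \ref{a:outcome}, suppose that there are constants $C,c>0$ such that
\begin{equation}\label{eq:gauss}
|\varphi_j^*(t,s)|\leq Ce^{-cs^2}\qquad\text{for all }j,t,s.
\end{equation}
Then the structure is linear.
\end{pro}

The argument is easiest to see when $q_1-q_0$ is constant. Under \eqref{eq:gauss}, the function $x\mapsto\E[e^{ity}\mid T^*=x,z=j]$, multiplied by the density of $T^*$ in arm $j$, is entire. It grows no faster than $e^{C|x|^2}$, uniformly in $t$. After a translation, the ratio of these two functions is $e^{it\Delta}$. Since this holds for every $t$, the ratio has neither zeros nor poles, and Hadamard's theorem makes $\Delta$ quadratic in $x$. Letting $t$ grow then eliminates the quadratic term. Most of the appendix is devoted to extending this reasoning to an arbitrary first stage.

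\begin{thm}\label{t:main}
Under Assumptions \ref{a:model}--\ref{a:outcome}, every nonlinear structure has $\sigma=\bar\sigma$. Hence equivalent nonlinear structures have the same $\sigma$, the same distribution of $(y,T^*,z)$, and the same $q_0$, $q_1$, and $\Delta$ almost everywhere.
\end{thm}

Every point of the identified set for $\sigma$ other than $\bar\sigma$ thus comes from a linear structure. A researcher who believes that the structure is nonlinear needs no further belief about $\kappa$. Moreover, the data can make even this belief unnecessary.

\begin{cor}\label{c:observable}
Under Assumptions \ref{a:model}--\ref{a:outcome} with $w$ normal, suppose that there are no real constants $(\beta_0,\beta_1,\delta,a)$ for which
\begin{equation}\label{eq:test}
\E\big[e^{it(y-\beta_1T)}\mid z=1\big]=e^{i\delta t+at^2}\,\E\big[e^{it(y-\beta_0T)}\mid z=0\big]\qquad\text{for all }t.
\end{equation}
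Then every structure that generates the data is nonlinear, so the objects in Theorem \ref{t:main} are identified among all structures.
\end{cor}

Checking this condition requires no deconvolution. With five finite moments, \eqref{eq:test} implies that the third, fourth, and fifth cumulants of $y-\beta_zT$ agree across arms. These are three polynomial equations in the two unknowns $(\beta_0,\beta_1)$. It suffices that they have no common real solution.

\section{The Case of an Additive Direct Effect}\label{sec:additive}

If $g_0$ and $g_1$ are unrelated, the effect of the treatment cannot be separated from that of the instrument even when $T^*$ is observed. We now let the instrument have a constant direct effect of unknown size.

\begin{assump}\label{a:additive}
The functions $q_0$ and $q_1$ are continuous and have the same range $I$. Moreover, $g_z(x)=g(x)+\delta z$ with $g$ continuous on $I$.
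\end{assump}

In this section, competing structures must also satisfy Assumption \ref{a:additive}.

\begin{thm}\label{t:cross}
Under Assumptions \ref{a:model}--\ref{a:outcome} and \ref{a:additive}, suppose that $\{v:q_0(v)=q_1(v)\}$ is finite and nonempty.
\begin{enumerate}
\item[(i)] Among nonlinear structures, $\sigma$ and $\delta$ are identified. So are $g$ and the distribution of $(u,T^*,z)$, up to a constant added to $g$ and subtracted from $u$.
\item[(ii)] Given $(q_0,q_1)$, the continuous functions $g$ that make the structure linear form a vector space of dimension at most three.
\end{enumerate}
\end{thm}

Part (i) identifies every causal contrast $g(x')-g(x)$. It also pins down all three of DG's dimensions: measurement error through $\sigma$, invalidity through $\delta$, and endogeneity through the distribution of $(u,T^*)$. Part (ii) shows how little nonlinearity excludes. The affine functions already account for two of the three dimensions.

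The crossing condition holds, for example, if the instrument changes the location and the scale of a treatment with full support. It fails if the instrument changes only the location, and then part of DG's conclusion survives.

\begin{cor}\label{c:shift}
Under Assumptions \ref{a:model}--\ref{a:outcome} and \ref{a:additive}, suppose that $I=\R$ and $q_1=q_0+\gamma$ with $\gamma\neq0$. The structure is linear if and only if $g$ is a polynomial of degree at most two plus a $\gamma$-periodic function. Otherwise, among nonlinear structures, $\sigma$ is identified and the sharp identified set for $(g,\delta)$ is
\[
\big\{\big(g(x)+bx+p(x),\ \delta-b\gamma\big):\ b\in\R,\ p\text{ continuous and }\gamma\text{-periodic}\big\}.
\]
\end{cor}

In this case the effects $g(x+\gamma)-g(x)$ are identified up to one common constant, which a belief about $\delta$ supplies.

\section{Estimation and Inference}\label{sec:inference}

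Let $w$ be normal. Given an iid sample of size $n$, let $n_j$ be the number of observations in arm $j$ and $\widehat\varphi_j$ their empirical characteristic function. Fix a sequence $(t_k,s_k)$ that is dense in $\R\times(\R\setminus\{0\})$. For $\alpha\in(0,1)$, define
\[
\widehat\sigma^2_\alpha\equiv\min_{j}\ \min_{k\leq n_j}\ \frac{-2\log\big(|\widehat\varphi_j(t_k,s_k)|-\epsilon_j\big)_+}{s_k^2},
\qquad
\epsilon_j\equiv2\sqrt{\frac{\log(8n_j/\alpha)}{n_j}},
\]
where $-\log0=\infty$ and an empty arm is ignored.

\begin{pro}\label{p:estimate}
Under Assumptions \ref{a:model} and \ref{a:outcome} with $w$ standard normal, $\mathbb{P}(\sigma^2\leq\widehat\sigma_\alpha^2)\geq1-\alpha$ for every $n$ and every structure. If the structure is nonlinear, then $\widehat\sigma^2_{1/n}\to\sigma^2$ in probability.
\end{pro}

Thus the same statistic gives a valid confidence bound whether or not the structure is linear, and a consistent estimate when it is not. We claim no rate. As in other problems with normal noise of unknown variance, convergence may be very slow (Butucea and Matias, 2005).

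\section{Examples}\label{sec:examples}

The first example satisfies all of our identification conditions. The others show what goes wrong without them. Throughout, $X$ is a continuous variable with rank $v$, and $(u,X)$ is independent of $z$.

\subsection{A Fully Identified Model}

Let $(u,X)$ be jointly normal with $X$ standard, let $w$ be normal, and set
\[
T^*=\gamma z+(1+z)X,\qquad y=(T^*)^2+\delta z+u.
\]
In arm $j$, the variable $y-\beta T$ is $(1+j)^2X^2$ plus an affine function of $(u,X,w)$. Its moment generating function is therefore finite at positive arguments below $1/[2(1+j)^2]$ and infinite above. Adding an independent normal variable does not change this threshold, so \eqref{eq:test} cannot hold. The first stages cross once. By Corollary \ref{c:observable} and Theorem \ref{t:cross}, $\sigma$, $\delta$, and all causal contrasts are identified among all structures satisfying Assumption \ref{a:additive}, whatever the correlation between $u$ and $X$.

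\subsection{The Linear Model}

Let $T^*=\gamma z+X$ and $y=\beta T^*+\delta z+u$, with $w$ normal. Split $\sigma w$ into independent normal parts $\eta$ and $\eta'$. Replacing $(X,u,\sigma w)$ by $(X+\eta,\ u-\beta\eta,\ \eta')$ gives an equivalent structure. Every error scale in $[0,\sigma]$ is thus compatible with the data, so independence alone does not remove the ambiguity that DG describe.

\subsection{A Nonlinear Structure with a Linear Twin}

Theorem \ref{t:main} cannot be strengthened to exclude linear competitors. Let $X$ have density proportional to $\exp(-x^2/2+2\cos x)$, and put $c(t)\equiv(t/2)\coth(t/2)$. Let $(\varepsilon,X)$ be independent of $z$, with
\[
\E[e^{it\varepsilon}\mid X=x]=\exp\big\{-2(1-\cos x)\,(c(t)-1)\big\}.
\]
This expression, familiar from L\'evy's stochastic area formula, is a characteristic function. Indeed, $c(t)-1=\sum_{k\geq1}2t^2/(t^2+4\pi^2k^2)$ exhibits it as a limit of compound Poisson laws with Laplace jumps. Let $w$ be standard normal and set
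\[
T^*=X+\pi z,\qquad T=T^*+w,\qquad y=(2z-1)(X+\sin X)+\varepsilon.
\]
This structure satisfies Assumption \ref{a:additive} with $g(x)=x^2/\pi-\sin x$ and $\delta=-\pi$. It is nonlinear because $\Delta=2X+2\sin X$. Assumption \ref{a:outcome} holds because the characteristic function of $y$ is real analytic.

Up to a factor depending only on $t$, the density of $X$ times $\E[e^{ity}\mid X=x,z=j]$ is
\[
A_j(x)=\exp\big\{-x^2/2+2c(t)\cos x+(2j-1)it(x+\sin x)\big\}.
\]
Since $2c(t)\cos x\pm it\sin x=t\cos(x\mp it/2)/\sinh(t/2)$ for $t\neq0$, we have $A_1(x)=e^{t^2/2+itx}A_0(x-it)$. Convolving with the standard normal density $\phi$ and shifting the contour gives
\[
(A_1*\phi)(x)=e^{itx}(A_0*\phi)(x).
\]
Hence $\big(y-z(X+w),\ X+w\big)$ is independent of $z$. The data are therefore also generated by the linear structure $y=z(T-\pi)+u'$, which has no measurement error.

\subsection{Lattice Errors}

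Some restriction on the shape of the error is necessary. Let $X$ be normal, $T^*=X+\pi z$, and $y=\sin T^*+u$. Suppose that $\sigma w$ is nondegenerate with values in $2\pi\mathbb{Z}$. Then $y=\sin T+u$, so $T$ itself can serve as the true treatment. Both structures are nonlinear, yet one has measurement error and the other has none.

\section{Conclusion and Extensions}\label{sec:conclusion}

In a triangular model with an additive outcome error and normal measurement error, and under a mild condition on the outcome, ambiguity about the reliability of the treatment can arise only from linear structures. This is so even if the treatment is endogenous and the only instrument is binary and invalid. With an additive direct effect and crossing first stages, the causal effects of a nonlinear structure are identified too.

Beliefs about magnitudes have been exchanged for assumptions about form, and two questions about that exchange remain open. Our proof uses the Gaussian decay of $\chi$, and we do not know whether identification extends to errors such as the Laplace. We also do not know how much nonlinearity is needed to estimate $\sigma$ at a given rate. Near the linear model, we expect beliefs of the kind that DG elicit to remain valuable.

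\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adusumilli, K., Otsu, T., 2018. Nonparametric instrumental regression with errors in variables. Econometric Theory 34, 1256--1280.
\item Ben-Moshe, D., D'Haultf{\oe}uille, X., Lewbel, A., 2017. Identification of additive and polynomial models of mismeasured regressors without instruments. Journal of Econometrics 200, 207--222.
\item Butucea, C., Matias, C., 2005. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. Bernoulli 11, 309--340.
\item D'Haultf{\oe}uille, X., F\'evrier, P., 2015. Identification of nonseparable triangular models with discrete instruments. Econometrica 83, 1199--1210.
\item D'Haultf{\oe}uille, X., Hoderlein, S., Sasaki, Y., 2024. Testing and relaxing the exclusion restriction in the control function approach. Journal of Econometrics 240.
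\item DiTraglia, F. J., Garc\'ia-Jimeno, C., 2021. A framework for eliciting, incorporating, and disciplining identification beliefs in linear models. Journal of Business \& Economic Statistics 39, 1038--1053.
\item Eremenko, A., Rubel, L. A., 1996. The arithmetic of entire functions under composition. Advances in Mathematics 124, 334--354.
\item Evdokimov, K. S., Kalnina, I., Zeleneev, A., 2024. Marginal effects for Probit and Tobit with endogeneity. arXiv:2306.14862.
\item Evdokimov, K. S., Zeleneev, A., 2024. Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.
\item Forster, O., 1981. Lectures on Riemann Surfaces. Springer, New York.
\item Hayman, W. K., 1964. Meromorphic Functions. Clarendon Press, Oxford.
\item Hu, Y., Schennach, S. M., 2008. Instrumental variable treatment of nonclassical measurement error models. Econometrica 76, 195--216.
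\item Imbens, G. W., Newey, W. K., 2009. Identification and estimation of triangular simultaneous equations models without additivity. Econometrica 77, 1481--1512.
\item P\'olya, G., 1926. On an integral function of an integral function. Journal of the London Mathematical Society 1, 12--15.
\item Reiers{\o}l, O., 1950. Identifiability of a linear relation between variables which are subject to error. Econometrica 18, 375--389.
\item Schennach, S. M., 2007. Instrumental variable estimation of nonlinear errors-in-variables models. Econometrica 75, 201--239.
\item Schennach, S. M., Hu, Y., 2013. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. Journal of the American Statistical Association 108, 177--186.
\item Schwarz, M., Van Bellegem, S., 2010. Consistent density deconvolution under partially known error distribution. Statistics \& Probability Letters 80, 236--241.
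\item Song, S., Schennach, S. M., White, H., 2015. Estimating nonseparable models with mismeasured endogenous variables. Quantitative Economics 6, 749--794.
\item Torgovitsky, A., 2015. Identification of nonseparable models using instruments with small support. Econometrica 83, 1185--1197.
\item Zhu, Y., Gultchin, L., Gretton, A., Kusner, M., Silva, R., 2022. Causal inference with treatment measurement error: A nonparametric instrumental variable approach. arXiv:2206.09186.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{l:linear}]
Let $F_j$ be the distribution function of $T^*$ given $z=j$. Since $q_j$ is strictly increasing, $F_j(q_j(v))=v$. Thus $q_j$ agrees almost everywhere with the quantile function of $F_j$, and $v=F_z(T^*)$. By independence, the law of $y$ given $(v,z=1)$ is the law of $y$ given $(v,z=0)$ shifted by $\Delta(v)$. No probability distribution is invariant under a nonzero shift, so $\Delta$ is determined.

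If the structure is linear, then $y-\delta z-\beta_zT^*=u+g_0(q_0(v))-\beta_0q_0(v)$ in both arms, which gives \eqref{eq:linear}. Conversely, under \eqref{eq:linear} the shift just described equals $\delta+\beta_1q_1(v)-\beta_0q_0(v)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bound}]
The first claim follows from \eqref{eq:factor}. Any variable $V$ with finite variance satisfies $|\E e^{isV}|^2=1-s^2\Var(V)+o(s^2)$. Setting $t=-bs$ and letting $s\to0$ in the definition of $\bar\sigma$ therefore gives $\bar\sigma^2\leq\Var(T-by\mid z=j)$ for all $b$ and $j$. Averaging over $j$ and minimizing over $b$ yields the residual variance of the regression of $T$ on $(1,y,z)$.
\end{proof}

\subsection{Proof of Proposition \ref{p:rigid}}

For an entire function $E$, write
\[
M(r,E)\equiv\max_{|x|\leq r}|E(x)|,\qquad \|E\|\equiv\limsup_{r\to\infty}r^{-2}\log^+M(r,E).
\]
We write $\ord_x$ for the order of a meromorphic function at $x$, which is negative at a pole. We use the following classical facts.

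\begin{enumerate}
\item[(F1)] We have $\|E_1E_2\|\leq\|E_1\|+\|E_2\|$ and $\|E'\|\leq\|E\|$. If $E_1/E_2$ is entire, then $\|E_1/E_2\|\leq12(\|E_1\|+\|E_2\|)$. The last bound follows from the first main theorem, because $\log^+M(r,E)$ lies between the Nevanlinna characteristic at $r$ and three times the characteristic at $2r$ (Hayman, 1964, Chapter 1).
\item[(F2)] (Hadamard) If $E$ has no zeros and $\|E\|<\infty$, then $E=e^Q$ for a polynomial $Q$ of degree at most two. The quadratic coefficient of $Q$ has modulus $\|E\|$.
\item[(F3)] (P\'olya, 1926) There is an absolute constant $c_0\in(0,1)$ with the following property. For each nonconstant entire $P$ there is an $r_0$ such that
\[
M(r,E\circ P)\geq M\big(c_0M(r/2,P),\,E\big)
\]
for all entire $E$ and all $r\geq r_0$. P\'olya assumes $P(0)=0$. The general case follows by translating and halving the constant.
\item[(F4)] (Uniformization) A noncompact Riemann surface whose universal cover is not the disk is biholomorphic to $\C$ or to $\C\setminus\{0\}$ (Forster, 1981, Section 27).
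\end{enumerate}

The hypotheses of Proposition \ref{p:rigid} are maintained throughout this subsection. The letter $C$ denotes constants that may change from line to line but \emph{never depend on $t$}. Terms written $O_t(1)$ may depend on $t$.

For $x\in\C$, define
\[
f_{j,t}(x)\equiv\frac1{2\pi}\int e^{-isx}\varphi_j^*(t,s)\,ds.
\]
By \eqref{eq:gauss}, $f_{j,t}$ is entire and
\begin{equation}\label{eq:growth}
|f_{j,t}(x)|\leq C\exp\{C(\operatorname{Im}x)^2\}.
\end{equation}
On $\R$, it is the density of the complex measure $B\mapsto\E[e^{ity}1\{T^*\in B\}\mid z=j]$. In particular, $f_{j,0}$ is the density of $T^*$ in arm $j$, and its zeros are isolated. Hence $F_j$ is a homeomorphism of $\R$ onto $(0,1)$ with inverse $q_j$. It extends to an entire function with $F_j'=f_{j,0}$ and $\|F_j\|<\infty$.

Define
\[
q\equiv F_1^{-1}\circ F_0,\qquad D\equiv\Delta\circ F_0,\qquad K_{j,t}\equiv f_{j,t}/f_{j,0}.
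\]
The first two are functions on $\R$, and the third is meromorphic on $\C$. The homeomorphism $q$ carries the law of $T^*$ in arm $0$ to its law in arm $1$. Both laws are equivalent to Lebesgue measure, so $q$ and $q^{-1}$ preserve null sets. By Assumption \ref{a:model},
\[
K_{j,t}(x)=e^{itg_j(x)}\,\E\big[e^{itu}\mid v=F_j(x)\big]
\]
for almost every real $x$. Therefore, for each $t$,
\begin{equation}\label{eq:match}
K_{1,t}\big(q(x)\big)=e^{itD(x)}K_{0,t}(x)\qquad\text{for almost every }x\in\R.
\end{equation}
We must show that $D$ lies in the span of $1$, $x$, and $q(x)$, up to a null set.

Let $\mathcal{T}$ be the set of $t\neq0$ for which $f_{j,t}\not\equiv0$. By \eqref{eq:match}, this set does not depend on $j$. It is symmetric, by complex conjugation. Since $\int_\R f_{j,t}=\E[e^{ity}\mid z=j]$, it contains all small $t\neq0$, and it is unbounded by Assumption \ref{a:outcome}.

\begin{lem}\label{l:nofactor}
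The function $F_j$ satisfies no identity $F_j(x)=F_j(x_0-x)$ with $x_0\in\C$. Nor can it be written as $B(e^{p})$ with $p$ entire and $B$ holomorphic on $\C\setminus\{0\}$.
\end{lem}

\begin{proof}
For real $a$ and $b$,
\[
F_j(a+ib)=F_j(a)+i\int_0^bf_{j,0}(a+ib')\,db'.
\]
By \eqref{eq:growth}, $F_j$ is bounded on each horizontal strip. By the Riemann--Lebesgue lemma and dominated convergence, the integral tends to zero as $|a|\to\infty$. So $F_j$ tends to $0$ at the left end of every horizontal line and to $1$ at the right end, which proves the first claim. Moreover, $F_j$ is not periodic. A real period would contradict strict monotonicity, and a nonreal period would make $F_j$ bounded and hence constant.

Now suppose that $F_j=B(e^p)$. As $B$ is nonconstant, it has a nonzero Laurent coefficient $b_k$ with $k\neq0$. Cauchy's estimate gives $M(R,B\circ\exp)\geq|b_k|e^{R-\pi}$ for $R>\pi$. By (F3) and $\|F_j\|<\infty$, we get $M(r,p)=O(r^2)$, so $p$ is a polynomial of degree one or two. Degree one makes $F_j$ periodic, and degree two contradicts the first claim.
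\end{proof}

Call a pair $(a_0,a_1)$ of meromorphic functions on $\C$ \emph{matched} if $a_0=a_1\circ q$ almost everywhere on $\R$. By continuity, the equality then holds at every real point, with values in the Riemann sphere. The pair $(F_0,F_1)$ is matched. The next lemma is a two-arm, meromorphic version of the greatest common right factor studied by Eremenko and Rubel (1996).

\begin{lem}\label{l:common}
There are entire functions $P_0$, $P_1$, and $H$ such that
\begin{enumerate}
\item[(a)] $P_0=P_1\circ q$ on $\R$, and $F_j=H\circ P_j$;
\item[(b)] every matched pair equals $(A\circ P_0,A\circ P_1)$ for some $A$ meromorphic on $\C$;
\item[(c)] each $P_j$ maps $\C$ onto $\C$, is not a polynomial of degree two, and has $\|P_j\|<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Regard a matched pair as one meromorphic function on $U\equiv\{0,1\}\times\C$. If one component vanishes identically, so does the other. The matched pairs therefore form a field $\mathbb{F}$ containing the constants and $F\equiv(F_0,F_1)$. Write $\xi\sim\xi'$ if $a(\xi)=a(\xi')$ for every $a\in\mathbb{F}$, allowing the value $\infty$. Let $S$ be the quotient space and $P:U\to S$ the quotient map. The space $S$ is Hausdorff, because the elements of $\mathbb{F}$ induce continuous maps that separate its points. It is connected, because $(0,x)\sim(1,q(x))$ for real $x$.

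The first step finds local coordinates. Fix $\xi\in U$. The orders at $\xi$ of the nonzero elements of $\mathbb{F}$ form a subgroup $m\mathbb{Z}$. Here $m\geq1$, because $F-F(\xi)$ vanishes at $\xi$. Choose $h\in\mathbb{F}$ of order $m$, and a coordinate disk $N$ centered at $\xi$, with coordinate $\eta$, on which $h=\eta^m$. The Laurent series in $\eta$ of any $a\in\mathbb{F}$ contains only powers divisible by $m$. Otherwise, subtracting the terms before the first offending power, which form a Laurent polynomial in $h$, would leave an element of $\mathbb{F}$ whose order is not in $m\mathbb{Z}$. Thus $a$ is invariant on $N$ under rotation of $\eta$ by $m$th roots of unity. It follows that $a=\widetilde a\circ h$ on $N$, with $\widetilde a$ meromorphic on the disk $h(N)$. In particular, two points of $N$ are equivalent exactly when $h$ agrees at them.

The second step shows that $P$ is open. Let $\xi'\sim\xi$, so that $h(\xi')=0$. If $h_1\in\mathbb{F}$ has the least positive order at $\xi'$, then $h_1(\xi)=0$. So $h_1/h$ is finite at $\xi$, and hence at $\xi'$. Thus $h$ also has the least positive order at $\xi'$. By the first step, each $a\in\mathbb{F}$ equals $\widehat a\circ h$ on a neighborhood $N'$ of $\xi'$ that does not depend on $a$. For every Laurent polynomial $\ell$ and integer $k$, the function $(a-\ell(h))/h^k$ vanishes at $\xi$ if and only if it vanishes at $\xi'$. So $\widetilde a$ and $\widehat a$ have the same Laurent series, and they agree on $h(N)\cap h(N')$. Hence points of $N$ and $N'$ with the same value of $h$ are equivalent. Since $h$ is an open map, the saturation of any open set is open, as required.

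It follows that $h$ induces a homeomorphism from the open set $P(N)$ onto the disk $h(N)$. In this chart each $a\in\mathbb{F}$ is the meromorphic function $\widetilde a$, so the transition maps are holomorphic. Thus $S$ is a Riemann surface, and the restrictions $P_0,P_1$ of $P$ to the two copies of $\C$ are holomorphic and nonconstant. Every element of $\mathbb{F}$ descends to a meromorphic function on $S$.

The last step identifies $S$. The element $F$ descends to a nonconstant holomorphic function $H$, so $S$ is not compact. The map $P_0$ lifts to the universal cover of $S$, which by Liouville's theorem is not the disk. If $S$ were $\C\setminus\{0\}$, then $P_0=e^p$ with $p$ entire, contrary to Lemma \ref{l:nofactor}. By (F4) we may take $S=\C$, which gives (a) and (b).

If $P_j$ omitted a value $p_0$, then $P_j=p_0+e^p$. If $P_j$ had degree two, then $P_j(x)=P_j(x_0-x)$ for some $x_0$. Lemma \ref{l:nofactor} excludes both. Finally, $M(R,H)$ grows at least linearly in $R$, so (F3) and $\|F_j\|<\infty$ give $\|P_j\|<\infty$.
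\end{proof}

The pair $(K_{0,t},K_{1,t})$ is not matched in general. Nevertheless, its zeros and poles descend through $P_0$ and $P_1$.

\begin{lem}\label{l:zeros}
For $t\in\mathcal{T}$, the function $G_{j,t}\equiv f_{j,t}/P_j'$ is entire and $\|G_{j,t}\|\leq C$. There is a function $d_t:\C\to\{0,1,2,\dots\}$ such that, for both $j$ and all $x$,
\begin{equation}\label{eq:orders}
\ord_xG_{j,t}=m_j(x)\,d_t\big(P_j(x)\big),
\end{equation}
where $m_j(x)\equiv1+\ord_xP_j'$. There is also an entire $B_t\not\equiv0$ such that $\ord_pB_t\geq d_t(p)$ for all $p$, and $\|B_t\circ P_j\|\leq C$ for both $j$.
\end{lem}

\begin{proof}
For all large integers $n$ we have $t/n\in\mathcal{T}$. By \eqref{eq:match}, the functions $K_{j,t}/(K_{j,t/n})^n$ form a matched pair, so they equal $A_n\circ P_j$ for some meromorphic $A_n$. Put $k_t(j,x)\equiv(\ord_xK_{j,t})/m_j(x)$. Then
\begin{equation}\label{eq:divide}
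k_t(j,x)-n\,k_{t/n}(j,x)=\ord_{P_j(x)}A_n.
\end{equation}
Taking $n$ divisible by $m_j(x)$ shows that $k_t(j,x)$ is an integer, for every $t\in\mathcal{T}$. If $P_j(x)=P_{j'}(x')$, then \eqref{eq:divide} shows that $k_t(j,x)-k_t(j',x')$ is divisible by every large $n$, and so is zero. We may therefore write $k_t(j,x)=k_t(P_j(x))$. Define $d_t(p)\equiv k_t(p)+\ord_pH'$.

Since $f_{j,0}=(H'\circ P_j)P_j'$, we have
\begin{equation}\label{eq:GK}
G_{j,t}=K_{j,t}\cdot(H'\circ P_j),
\end{equation}
which gives \eqref{eq:orders}. Because $f_{j,t}=G_{j,t}P_j'$ is entire,
\[
m_j(x)\,d_t\big(P_j(x)\big)+m_j(x)-1\geq0.
\]
The integer $d_t(P_j(x))$ thus exceeds $-1$. As $P_j$ is onto, $d_t\geq0$ everywhere. So $G_{j,t}$ is entire, and (F1) with \eqref{eq:growth} gives $\|G_{j,t}\|\leq C$.

Finally, the functions $K_{j,t}K_{j,-t}$ form a matched pair, so they equal $A\circ P_j$ for some meromorphic $A$. Set $B_t\equiv A\cdot(H')^2$. Then $B_t\circ P_j=G_{j,t}G_{j,-t}$ and $\ord_pB_t=d_t(p)+d_{-t}(p)$, which proves the remaining claims.
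\end{proof}

\begin{lem}\label{l:product}
For $t\in\mathcal{T}$, there is an entire function $\Pi_t$ such that $\ord_p\Pi_t=d_t(p)$ for all $p$, and $\|\Pi_t\circ P_j\|\leq C$ for both $j$.
\end{lem}

\begin{proof}
If $P_0$ and $P_1$ are both affine, take $\Pi_t=G_{0,t}\circ P_0^{-1}$. Otherwise, let $P$ denote any one of them that is not affine. By Lemma \ref{l:common}(c), $P$ is transcendental or has degree at least three. Put $\rho(r)\equiv c_0M(r/2,P)$. By the three circles theorem, $\log\rho$ is convex in $\log r$, and its slope eventually exceeds $5/2$. Hence, for all large $r$,
\begin{equation}\label{eq:rho}
\rho(\lambda r)\geq\lambda^{5/2}\rho(r)\qquad\text{for all }\lambda\geq1.
\end{equation}
By (F3) and Lemma \ref{l:zeros}, for all $r$ above a threshold that may depend on $t$,
\begin{equation}\label{eq:B}
\log M\big(\rho(r),B_t\big)\leq Cr^2.
\end{equation}

Let $\nu(R)\equiv\sum_{0<|p|\leq R}d_t(p)$. Since $\ord_pB_t\geq d_t(p)$, Jensen's formula gives
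\begin{equation}\label{eq:jensen}
d_t(0)\log R+\int_0^R\frac{\nu(b)}{b}\,db\leq\log M(R,B_t)+O_t(1),\qquad R\geq1.
\end{equation}
In particular, $\nu(R)\leq\log M(eR,B_t)+O_t(1)$. For $\mu\geq1$, apply \eqref{eq:rho} with $\lambda=(e\mu)^{2/5}$ and then \eqref{eq:B} at $\lambda r$. For all large $r$, this yields
\begin{equation}\label{eq:count}
\nu\big(\mu\rho(r)\big)\leq C\mu^{4/5}r^2\qquad\text{for all }\mu\geq1.
\end{equation}
Fixing $r$ shows that $\nu(R)=O(R^{4/5})$. The product
\[
\Pi_t(p)\equiv p^{d_t(0)}\prod_{a\neq0}(1-p/a)^{d_t(a)}
\]
therefore converges to an entire function with the required zeros. Its definition does not depend on the choice of $P$.

Integrating $\int\log(1+R/b)\,d\nu(b)$ by parts gives
\begin{equation}\label{eq:canonical}
\log M(R,\Pi_t)\leq d_t(0)\log R+\int_0^R\frac{\nu(b)}{b}\,db+\int_1^\infty\frac{\nu(\mu R)}{\mu^2}\,d\mu.
\end{equation}
At $R=\rho(r)$, the bounds \eqref{eq:B}--\eqref{eq:count} show that the right-hand side is at most $Cr^2+O_t(1)$. By \eqref{eq:rho},
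\[
M(r,P)=\rho(2r)/c_0\leq\rho\big(2c_0^{-2/5}r\big)
\]
for large $r$. Hence $\|\Pi_t\circ P\|\leq C$. This covers each $P_j$ that is not affine. If the other $P_j$ is affine, then $\|\Pi_t\circ P_j\|=0$, because \eqref{eq:canonical} also gives $\log M(R,\Pi_t)=O(R^{4/5})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rigid}]
Let $t\in\mathcal{T}$. By Lemmas \ref{l:zeros} and \ref{l:product}, $G_{j,t}/(\Pi_t\circ P_j)$ is entire and has no zeros. By (F1) and (F2), it equals $\exp(Q_{j,t})$, where $Q_{j,t}$ is a polynomial of degree at most two whose quadratic coefficient has modulus at most $C$. From \eqref{eq:GK},
\[
K_{j,t}=\exp(Q_{j,t})\cdot\big[(\Pi_t/H')\circ P_j\big].
\]
Substitute this into \eqref{eq:match}. The bracketed factors cancel because $P_1\circ q=P_0$, leaving
\[
e^{itD}=e^{i\theta_t}\quad\text{almost everywhere},\qquad
\theta_t(x)\equiv\operatorname{Im}\big[Q_{1,t}(q(x))-Q_{0,t}(x)\big].
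\]

For every large $n$ the same identity holds at $t/n$. Thus $\theta_t-n\theta_{t/n}$ is continuous with values in $2\pi\mathbb{Z}$, and so is constant. It follows that $\exp\{i(tD-\theta_t)/n\}$ is constant almost everywhere. Outside one null set, the difference between any two values of $tD-\theta_t$ therefore lies in $2\pi n\mathbb{Z}$ for every large $n$, and must be zero. Hence $D=\theta_t/t+\text{constant}$ almost everywhere.

Let $\mathcal{A}$ be the set of $(a_0,a_1)\in\R^2$ for which $D(x)-a_0x^2-a_1q(x)^2$ agrees almost everywhere with a real linear combination of $1$, $x$, and $q(x)$. This set is an affine subspace of $\R^2$, so it is closed. We have shown that, for each $t\in\mathcal{T}$, it contains a point with $|a_0|,|a_1|\leq C/|t|$. Since $\mathcal{T}$ is unbounded, $(0,0)\in\mathcal{A}$. Setting $x=q_0(v)$ shows that the structure is linear.
\end{proof}

\subsection{Remaining Proofs}

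\begin{proof}[Proof of Theorem \ref{t:main}]
By Lemma \ref{l:bound}, $\sigma\leq\bar\sigma$. Suppose that $\sigma<\bar\sigma$. By \eqref{eq:factor} and the definition of $\bar\sigma$, there is a $\varsigma>\sigma$ such that
\[
|\varphi_j^*(t,s)|\leq\big|\chi(\varsigma s)/\chi(\sigma s)\big|\qquad\text{for all }j,t,s.
\]
The right-hand side is continuous in $s$. By Assumption \ref{a:error}, its logarithm divided by $s^2$ has a strictly negative limit. So \eqref{eq:gauss} holds, and the structure is linear by Proposition \ref{p:rigid}. A nonlinear structure therefore has $\sigma=\bar\sigma$, and $\varphi_j^*(t,s)=\varphi_j(t,s)/\chi(\bar\sigma s)$ is determined by the data. Lemma \ref{l:linear} gives the rest.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:observable}]
In a linear structure, \eqref{eq:linear} gives $y-\beta_zT=\delta z+u'-\beta_z\sigma w$. Hence \eqref{eq:test} holds with $a=\sigma^2(\beta_0^2-\beta_1^2)/2$.
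\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cross}]
The map $q\equiv q_1\circ q_0^{-1}$ is an increasing homeomorphism of $I$ with a finite, nonempty set of fixed points. We claim that if $d$ is continuous and $d\circ q-d$ is constant, then $d$ is constant. Evaluating at a fixed point shows that $d\circ q=d$. From any $x\in I$, the iterates of either $q$ or $q^{-1}$ converge monotonically to a fixed point in $I$. So $d$ takes finitely many values, and the claim follows by continuity.

For (i), let $(\widetilde g,\widetilde\delta)$ belong to an equivalent nonlinear structure. By Theorem \ref{t:main} and continuity, the two structures share $\sigma$, $q_0$, $q_1$, and $\Delta$. Thus $d\equiv\widetilde g-g$ satisfies
\begin{equation}\label{eq:d}
d\circ q-d=\delta-\widetilde\delta.
\end{equation}
By the claim, $d$ is constant and $\widetilde\delta=\delta$. The distribution of $(u,T^*,z)$ then follows from that of $(y,T^*,z)$.

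For (ii), consider the vector space of triples $(g,\beta_0,\beta_1)$ for which $g$ is continuous and $g(q(x))-g(x)-\beta_1q(x)+\beta_0x$ is constant. By the claim, the projection onto $(\beta_0,\beta_1)$ has a one-dimensional kernel. So this space has dimension at most three, as does its projection onto $g$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:shift}]
The structure is linear exactly when $g(x+\gamma)-g(x)$ is affine in $x$. Every affine function is such a difference for some polynomial of degree at most two, which gives the first claim. For an equivalent nonlinear structure, \eqref{eq:d} holds with $q(x)=x+\gamma$. Hence $d(x)=bx+p(x)$, where $b\gamma=\delta-\widetilde\delta$ and $p$ is $\gamma$-periodic. Conversely, given such a $d$, replacing $(g,\delta,u)$ by $\big(g+d,\ \delta-b\gamma,\ u-d(q_0(v))\big)$ leaves both $y$ and $\Delta$ unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:estimate}]
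Condition on the instrument values. Hoeffding's inequality, applied to real and imaginary parts, gives
\[
\mathbb{P}\big(|\widehat\varphi_j(t_k,s_k)-\varphi_j(t_k,s_k)|>\epsilon_j\big)\leq4e^{-n_j\epsilon_j^2/4}=\frac{\alpha}{2n_j}.
\]
With probability at least $1-\alpha$, none of these events occurs for $j\in\{0,1\}$ and $k\leq n_j$. In that case $(|\widehat\varphi_j|-\epsilon_j)_+\leq|\varphi_j|$ at every point used, so $\widehat\sigma_\alpha^2\geq\bar\sigma^2\geq\sigma^2$.

Now take $\alpha=1/n$, so that $\epsilon_j\to0$ almost surely. Given $\epsilon>0$, continuity and density provide a pair $(j,k)$ with $-2s_k^{-2}\log|\varphi_j(t_k,s_k)|<\bar\sigma^2+\epsilon$. The corresponding term in the minimum converges to this value by the law of large numbers. Hence $\widehat\sigma^2_{1/n}\to\bar\sigma^2$ in probability, and Theorem \ref{t:main} completes the proof.
\end{proof}

\end{document}
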